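\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\begin{document}
\title{Quenched Level Dynamics for Dyson's Brownian Motion at Arbitrary Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every real $\beta\ge0$ and every real symmetric $N\times N$ matrix $H_0$,
we construct a random real symmetric matrix $V$ such that, for all $x$, the
spectrum of $H_0+xV$ is distributed as Dyson's Brownian motion of index
$\beta$, started from the spectrum of $H_0$, at time $x^2/2$. The law of $V$
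depends on $\beta$ and $H_0$, but not on $x$. The equality of the two time
correlations of level dynamics and of the Calogero model, known for
$\beta=1,2,4$, thus holds at every coupling when one of the two spectra is
that of $H_0$. More generally, there is a matrix process whose translates
along a prescribed line of matrices all have spectra that perform Dyson's
motion. Among continuous Markov processes with locally bounded moments, this
property characterizes Dyson's motions with $0\le\beta\le\infty$, up to the
time scale and the motion of the center of mass. The proof constructs a
diffusion on hyperbolic plane curves.
\end{abstract}
\maketitle

The energy levels of a Hamiltonian $H(x)=H_0+xV$ move deterministically as
the strength $x$ of the perturbation is varied. Simons, Lee and
Altshuler~\cite{SLA} found that, in disordered systems, the correlations
between the spectra at two values of $x$ have the form of the space-time
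correlations of the Calogero-Sutherland model~\cite{CS}, and
Beenakker~\cite{Been} related them to Dyson's Brownian motion of
eigenvalues~\cite{Dyson}. The coincidence was explained by Narayan and
Shastry~\cite{NS}. They showed that if $V$ is a Gaussian matrix with real,
complex or quaternion entries, the spectrum of $H(x)$ is distributed as
Dyson's gas of index $\beta=1$, $2$ or $4$ at time $x^2/2$, whatever the
initial spectrum. They also observed that the randomness is quenched, so that
the agreement stops at two values of $x$, and that the equations of level
motion~\cite{PY} are integrable, so that some assumption on $V$ is
unavoidable. Now the Calogero-Sutherland model and Dyson's gas make sense for
every $\beta\ge0$, and dynamical correlations have been computed for all
rational $\beta$~\cite{Ha}. One would like to know whether the correspondence
with perturbed Hamiltonians belongs to three special couplings or to the model
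itself, and whether any other model shares it.

Several matrix models are known for general $\beta$. The tridiagonal matrices
of Dumitriu and Edelman~\cite{DE} serve as $V$ when $H_0=0$, and they can
accommodate a source of rank one~\cite{BV}. Matrix diffusions whose spectrum
is Dyson's motion were constructed by Allez, Bouchaud and
Guionnet~\cite{ABG} for $\beta\le2$, by Holcomb and Paquette~\cite{HP}, and by
Huang, Inauen and Menon~\cite{HIM}. In these the noise is fitted to the
spectral decomposition of the evolving matrix, and the results concern that
one spectrum, not the spectrum obtained on adding a second matrix. Addition
at general $\beta$ has been treated formally, through Edelman's ghost
matrices~\cite{Ghost}, or without matrices, through products of multivariate
Bessel functions~\cite{GM}.

In this paper we show that every $\beta\ge0$ is produced by a quenched
perturbation of an arbitrary $H_0$. Real symmetric matrices of the original
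size and ordinary matrix addition suffice, provided that the law of $V$ is
allowed to depend on $H_0$. We obtain this from a stronger statement about
processes, and we prove that the stronger statement singles out Dyson's gas
among continuous Markov evolutions of a spectrum with locally bounded moments.
The method is to let the whole curve $\det(z-H_0-xV)=0$ diffuse, and to
recover the matrices only at the end.

We use the normalization of Ref.~\cite{NS}. Fix $N\ge2$, let
$C=\{\lambda\in\RR^N:\lambda_1\ge\dots\ge\lambda_N\}$, and write
$\spec H\in C$ for the spectrum of $H$. For $\beta>0$, the {\it Dyson process}
of index $\beta$ is the solution in $C$ of
\begin{equation}
d\lambda_i=\sqrt2\,dW_i+\beta\sum_{j\ne i}\frac{d\tau}{\lambda_i-\lambda_j},
\label{sde}
\end{equation}
which exists and is unique for every starting point~\cite{CL}. For $\beta=0$
it is the decreasing rearrangement of $\lambda(0)+\sqrt2\,W$. The generator is
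\begin{equation}
L_\beta=\sum_i\partial_i^2+\beta D,\qquad
D=\sum_i\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}\,\partial_i .
\end{equation}
We need three standard facts. Two copies driven by the same noise do not move
apart, so the law of the process is continuous in the starting point. The
quantity $|\lambda|^2$ is a multiple of a squared Bessel process, so
$\lambda(\tau)$ has Gaussian tails. Finally, for real $x\neq0$ the
rearrangement of $x\lambda(\tau/x^2)$ is again a Dyson process.

\stat{Theorem 1}{Let $\beta\ge0$ and let $H_0$ be a real symmetric $N\times N$
matrix. There is a random real symmetric matrix $V$ such that, for every real
$x$, $\spec(H_0+xV)$ has the law of the Dyson process of index $\beta$,
started at $\spec H_0$, at time $\tau=x^2/2$.}

\stat{Theorem 2}{Let $\beta\ge0$ and let $A,B$ be real symmetric $N\times N$
matrices. There is a measurable process $(B_\tau)_{\tau\ge0}$ of real
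symmetric matrices, with $B_0=B$, such that for every real $s$ the process
$\spec(B_\tau+sA)$ is a Dyson process of index $\beta$ started at
$\spec(B+sA)$.}

For the converse, consider a time-homogeneous Markov process on $C$, defined
for every starting point. Suppose that its paths are continuous and that, from
each starting point, each of its moments is bounded on bounded time intervals.
We call such a process {\it additive} if the conclusion of Theorem 2 holds for
all $A,B$ with this process in place of the Dyson process.

\stat{Theorem 3}{Such a process is additive if and only if its generator on
symmetric polynomials is
\begin{equation}
L=\alpha\sum_i\partial_i^2+\kappa D+\gamma\Big(\sum_i\partial_i\Big)^2
+c\sum_i\partial_i
\label{general}
\end{equation}
with real constants satisfying $\alpha\ge0$, $\kappa\ge0$ and
$\alpha+N\gamma\ge0$.}

In Eq.~(\ref{general}) the center of mass is a Brownian motion with drift. The
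relative coordinates are independent of it and, unless they are at rest, move
as in a Dyson process of index $\kappa/\alpha\in[0,\infty]$.

Theorem 1 follows at once from Theorem 2. Take $A=H_0$, $B=0$ and
$V=B_{1/2}$, write $H_0+xV=x(B_{1/2}+H_0/x)$ for $x\ne0$, and use the scaling
property. Note that $\spec V$ is then a Dyson process started at the origin,
at time $1/2$; this is the Gaussian $\beta$ ensemble.

To prove Theorem 2 we first remove the singularities of Eq.~(\ref{sde}) by the
familiar passage to symmetric functions~\cite{sym}. Let
$p_k=\sum_i\lambda_i^k$ and $p=(p_1,\dots,p_N)$. The map $p$ is a
homeomorphism of $C$ onto a closed set $K\subset\RR^N$, with Jacobian matrix
$J_{ki}=k\lambda_i^{k-1}$. On functions $\psi(p)$,
\begin{equation}
L_\beta\psi=\sum_{k,l}G_{kl}\frac{\partial^2\psi}{\partial p_k\partial p_l}
+\sum_k(b_k+\beta d_k)\frac{\partial\psi}{\partial p_k},
\label{pgen}
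\end{equation}
where
\begin{equation}
G=JJ^T,\qquad b_k=k(k-1)p_{k-2},\qquad d_k=Dp_k .
\end{equation}
These are polynomials in $p$. If $p_k$ is given weight $k$, then $G_{kl}$ has
weight $k+l-2$, and $b_k$ and $d_k$ have weight $k-2$, with $b_1=d_1=0$.

\stat{Lemma 1}{Let $\lambda(\tau)$ be a continuous adapted process in $C$ with
a fixed starting point. If
$\psi(\lambda(\tau))-\int_0^\tau L_\beta\psi(\lambda(t))\,dt$ is a local
martingale for every symmetric polynomial $\psi$, then $\lambda$ is a Dyson
process of index $\beta$.}

{\it Proof.} Since $L_\beta p_2^m$ is a multiple of $p_2^{m-1}$, stopping and
induction on $m$ show that all moments are bounded on bounded time intervals.
The local martingales are therefore martingales. As $L_\beta$ lowers the
degree, iteration shows that the conditional expectation of
$\psi(\lambda(\tau+t))$, given the past up to $\tau$, is the finite sum
$(e^{tL_\beta}\psi)(\lambda(\tau))$. By It\^o's formula the same holds for the
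Dyson process. The two conditional laws, symmetrized over permutations, thus
have the same moments. One of them has Gaussian tails, so they are equal.\eop

\stat{Lemma 2}{The flow $\phi_t$ of the equation $\dot p=d(p)$ maps $K$ into
$K$ for $t\ge0$. The $k$th component of $\phi_t(p)-p$ is a polynomial in $t$
and $p$ whose terms have weight at most $k-2$ in $p$.}

{\it Proof.} The system is triangular, which gives the second statement. For
distinct levels the flow is $\dot\lambda_i=\sum_{j\neq i}1/(\lambda_i-\lambda_j)$.
It increases $\prod_{i<j}(\lambda_i-\lambda_j)$, while $p_2$ grows linearly,
so the levels stay real and distinct for all $t\geq 0$. The general case
follows by continuity, as $K$ is closed.\eop

We now introduce the space of curves. Given $A$, let $E$ be the affine space
of $N$-tuples $P=(P_1(s),\dots,P_N(s))$ of real polynomials of the form
\begin{equation}
P_k(s)=s^k\Tr A^k+\hbox{terms of lower degree}.
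\end{equation}
Its tangent space $E_0$ consists of the tuples $q$ with $\deg q_k\le k-1$. Let
\begin{equation}
\cH=\{P\in E:\ P(s)\in K\hbox{ for all real }s\},
\end{equation}
a closed set. Every real symmetric $M$ gives a point $\chi(M)\in\cH$, with
components $\Tr(M+sA)^k$.

The map $\chi$ is onto $\cH$. This follows from the theorem of Helton and
Vinnikov~\cite{HV}, formerly the Lax conjecture: a real homogeneous polynomial
$f(z,s,w)$ of degree $N$ which is monic in $z$, and has only real roots $z$
for all real $(s,w)$, equals $\det(z-sA'-wM')$ for some real symmetric
$N\times N$ matrices $A',M'$. Indeed, let $P\in\cH$ and write
$P(s)=p(\lambda(s))$. By Newton's identities $\prod_i(z-\lambda_i(s))$ is a
polynomial of total degree $N$ in $(z,s)$, with leading part $\det(z-sA)$. The
theorem applies to its homogenization. Setting $w=0$ shows that $A'$ has the
spectrum of $A$, and an orthogonal change of basis makes $A'=A$.

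Since $P_2(0)=\Tr M^2$ when $P=\chi(M)$, the map $\chi$ is proper and the sets
$\{P\in\cH:P_2(0)\le n\}$ are compact. Choosing the lexicographically least
point of each fiber gives a Borel right inverse of $\chi$, which we alter at
one point so that it sends $\chi(B)$ to $B$. Theorem 2 is thereby reduced to
finding a continuous process $P^\tau$ in $\cH$, started at $\chi(B)$, such that
for each real $s$ the process $P^\tau(s)$ is the image under $p$ of a Dyson
process. {\it Until further notice we assume that the eigenvalues of $A$ are
distinct.}

The drift in Eq.~(\ref{pgen}) presents no difficulty, because the tuples
$b(P):s\mapsto b(P(s))$ and $d(P):s\mapsto d(P(s))$ lie in $E_0$. For the
noise we need a square root of $G(P(s))$ that is polynomial in $s$. The
obvious square root $J$ is only algebraic. We use instead the matrix
Fej\'er-Riesz theorem~\cite{RR}: an $N\times N$ matrix polynomial that is
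positive semidefinite on the real axis, with determinant not identically zero,
equals $Q(s)Q(s)^\dagger$ there, for some complex $N\times N$ matrix
polynomial $Q$ that is invertible in the open upper half plane. For
$P\in\cH$, $\det G(P(s))$ is a nonzero constant times
$\prod_{i<j}(\lambda_i(s)-\lambda_j(s))^2$, which does not vanish for large
$|s|$ by our assumption on $A$. Hence
\begin{equation}
G(P(s))=Q(s)Q(s)^\dagger\qquad(s\in\RR).
\label{FR}
\end{equation}
This factorization was used in Ref.~\cite{GKVW} to construct Hermitian
determinantal representations of a fixed curve. Here it will move the curve.

We normalize $Q$, by a constant unitary factor on the right, so that $Q(i)$ is
positive definite. It is then unique. For if $\tilde Q$ is another such
factor, $Y=Q^{-1}\tilde Q$ is rational and unitary on the real axis, and $Y$
and $Y^{-1}$ are regular in the upper half plane. By reflection $Y$ has no
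poles, even at infinity, so it is a constant unitary matrix, and the
normalization makes it the identity. Moreover $Q$ depends continuously on
$P\in\cH$. Indeed, the diagonal of Eq.~(\ref{FR}) shows that row $k$ of $Q$
has degree at most $k-1$ and that the coefficients of $Q$ are locally bounded.
If $P^{(n)}\to P$, every limit point of the corresponding factors satisfies
Eq.~(\ref{FR}) and is invertible in the upper half plane by Hurwitz's theorem,
so it equals $Q$.

Let $q^{1},\dots,q^{2N}$ be the real and imaginary parts of the columns of
$Q$. By the degree bound they belong to $E_0$, and
\begin{equation}
\sum_r q^{r}(s)\,q^{r}(s)^T=G(P(s)).
\label{sos}
\end{equation}
The motion of the curve is to be the It\^o diffusion
$dP=\sqrt2\sum_rq^r\,dW_r+[b(P)+\beta d(P)]\,d\tau$. Its generator, acting on
smooth functions $\Phi$ on $E$, is
\begin{equation}
\cL\Phi(P)=\sum_r\Phi''(P)[q^{r},q^{r}]+\Phi'(P)[b(P)+\beta d(P)],
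\qquad P\in\cH .
\label{curvegen}
\end{equation}
By Eqs.~(\ref{pgen}) and (\ref{sos}), for each fixed real $s$,
\begin{equation}
\Phi(P)=\psi(P(s))\quad\Longrightarrow\quad\cL\Phi(P)=(L_\beta\psi)(P(s)).
\label{slice}
\end{equation}
The difficulty is that the noise is defined only on $\cH$. For small $\beta$
one must expect the curve to reach the boundary of $\cH$, where any number of
levels may cross or touch at several values of $s$. We have to show that it is
not pushed outside. This is the main step of the proof.

\stat{Lemma 3}{If $\Phi$ is smooth on $E$ and its restriction to $\cH$ has a
maximum at $P$, then $\cL\Phi(P)\le0$.}

{\it Proof.} By Lemma 2, $s\mapsto\phi_t(P(s))$ belongs to $\cH$ for $t\ge0$,
so $\Phi'[d(P)]\le0$. (All derivatives of $\Phi$ are taken at $P$.) It remains
to prove
\begin{equation}
\sum_r\Phi''[q^{r},q^{r}]+\Phi'[b(P)]\le0 .
\label{goal}
\end{equation}
We shall deform $P$ within $\cH$ in both directions along each $q^r$.

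Let $S$ be the finite set of real $s$ at which two levels coincide. If $S$ is
empty, the spaces of functions introduced next are zero and the argument is
otherwise unchanged. The levels are eigenvalues of a real symmetric pencil, so
by Rellich's theorem~\cite{Kato} they can be labeled so as to be holomorphic
near each point of $S$. Let $U$ be a union of small open discs centered at the
points of $S$, with disjoint closures, such that the $\lambda_i(s)$ are
holomorphic near $\overline U$ and distinct on $\overline U\setminus S$. Let
$\cA$ be the real Banach algebra of functions that are continuous on
$\overline U$, holomorphic in $U$, and real on the real axis. From now on $J$
means $J(\lambda(s))$. Consider the smooth map
\begin{equation}
F:\cA^N\times E_0\to\cA^N,\qquad F(w,u)=p(\lambda+w)-P-u .
\end{equation}
It vanishes at the origin, where its derivative is $(w,u)\mapsto Jw-u$.

We claim that this derivative is onto. Since $\det J$ vanishes in
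$\overline U$ only on $S$, the space $J\cA^N$ contains every $h\in\cA^N$ that
vanishes on $S$ to a sufficiently high order. A linear functional that
annihilates the range therefore depends on finitely many Taylor coefficients
at the points of $S$. It can be written as
\begin{equation}
h\mapsto\sum_{s_0\in S}\mathop{\rm Res}_{s=s_0}\ \sum_kR_k(s)h_k(s),
\end{equation}
where the $R_k$ are real rational functions that vanish at infinity and have
poles only in $S$. That it annihilates $E_0$ means that $R_k=O(s^{-k-1})$ at
infinity. That it annihilates $J\cA^N$ means that the vector $\rho=J^TR$ has
no pole on $S$. Now in $U$
\begin{equation}
\sum_i\rho_i^2=\sum_{k,l}R_k(s)\,G_{kl}(P(s))\,R_l(s).
\end{equation}
The right side is a rational function with no poles outside $S$, and the left
side shows that it has none on $S$. Since $\deg G_{kl}(P(s))\le k+l-2$, it is
$O(s^{-4})$ at infinity. It therefore vanishes identically. The $\rho_i$ are
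real on the real axis, so $\rho=0$ and hence $R=0$. This proves the claim.

The kernel of the derivative consists of the pairs $(J^{-1}q,q)$ with $q$ in
the finite dimensional space
\begin{equation}
T=\{q\in E_0:\ J^{-1}q\hbox{ has no pole on }S\}.
\end{equation}
By the implicit function theorem, for each $q\in T$ there is a smooth curve
$(w(\epsilon),u(\epsilon))$ through the origin on which $F=0$, with
$u'(0)=q$ and $w'(0)=J^{-1}q$.

For small $\epsilon$ of either sign, $P+u(\epsilon)$ lies in $\cH$. Indeed, at
real $s\in U$ its value is $p(\lambda+w(\epsilon))$, with a real argument. At
the other real $s$, divide the $k$th component by $(1+s^2)^{k/2}$, an
operation that preserves $K$. The rescaled values of $P$, together with their
limits at $s=\pm\infty$, form a compact subset of the open set of $p$ that
correspond to distinct real levels. The rescaled values of $u(\epsilon)$ are
uniformly small, so the sum stays in that open set.

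Thus $\Phi(P+u(\epsilon))$ has a maximum at $\epsilon=0$, and for every
$q\in T$
\begin{equation}
\Phi'[q]=0,\qquad\Phi''[q,q]+\Phi'[u''(0)]\le0 .
\label{two}
\end{equation}
Differentiating $F=0$ twice gives, in $U$,
\begin{equation}
u_k''(0)=\big(Jw''(0)\big)_k+k(k-1)\sum_i\lambda_i^{k-2}\,(J^{-1}q)_i^2 .
\label{acc}
\end{equation}
Finally, Eq.~(\ref{sos}) and $G=JJ^T$ imply that
\begin{equation}
\sum_r(J^{-1}q^{r})_i^2=1\qquad\hbox{for each }i .
\label{unit}
\end{equation}
The meromorphic functions $(J^{-1}q^r)_i$ are thus bounded on the real axis,
so each $q^r$ lies in $T$. Let $(w^r,u^r)$ be the corresponding curves.
Summing Eq.~(\ref{acc}) over $r$ and using Eq.~(\ref{unit}), we find
$\sum_r(u^r)''(0)-b(P)=J\sum_r(w^r)''(0)$. The left side is therefore an
element of $T$, and is annihilated by $\Phi'$. The sum over $r$ of the
inequalities in Eq.~(\ref{two}) is then Eq.~(\ref{goal}).\eop

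We can now complete the proof of Theorem 2, along the lines usual for
diffusions on closed sets~\cite{FL}. Let $\cL$ act on the restrictions to
$\cH$ of the smooth functions of compact support. It is well defined, by
Lemma 3 applied to $\pm\Phi$ for $\Phi$ vanishing on $\cH$. Since $Q$ is
continuous, it is a densely defined operator on $C_0(\cH)$, and Lemma 3 says
that it obeys the positive maximum principle. For any such operator and any
starting point, there is a process with right-continuous paths and left
limits, in the one point compactification of $\cH$, for which all the
processes $\Phi(P^\tau)-\int_0^\tau\cL\Phi(P^t)\,dt$ are
martingales~\cite{EK}. Here $\Phi$ and $\cL\Phi$ are set to zero at the added
point. We start this process at $\chi(B)$.

Its paths are continuous. For bounded constants $y$, Eq.~(\ref{curvegen})
gives $\cL(\Phi-y)^2=O(1)$ and $\cL(\Phi-y)^4=O((\Phi-y)^2)$. Conditioning at
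time $\tau$ and taking $y=\Phi(P^\tau)$, we get
$\langle[\Phi(P^{\tau+t})-\Phi(P^\tau)]^4\rangle=O(t^2)$, and Kolmogorov's
criterion applies. It follows that every smooth $\Phi$ gives a martingale if
the process is stopped when $P_2(0)$ reaches a large value $n$. By
Eq.~(\ref{slice}), $\cL$ maps the function $P_2(0)$ to the constant
$2N+\beta N(N-1)$, so the probability of stopping before any given time is
$O(1/n)$. Hence the process stays in $\cH$ forever. Equation (\ref{slice}) and
Lemma 1 now show that each $P^\tau(s)$ is the image of a Dyson process.

If $A$ has repeated eigenvalues, let $A_n\to A$, where each $A_n$ has distinct
ones, and let $P^{\tau,n}$ be the processes just constructed. For each $s$,
the law of the process $P^{\tau,n}(s)$ converges to the required one, by
continuity in the starting point. A tuple of polynomials of degree at most $N$
is a linear function of its values at $s=0,\dots,N$, so the processes
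$P^{\tau,n}$ are tight. Any limit point is a continuous process in the set
$\cH$ belonging to $A$, with the required law at every $s$. This proves
Theorem 2, and with it Theorem 1.\eop

We turn to Theorem 3. The generator (\ref{general}) determines the process by
the moment argument of Lemma 1, and the process is additive. For $\alpha>0$,
run the process of Theorem 2, with $\beta=\kappa/\alpha$, at speed $\alpha$.
For $\alpha=0$, apply the right inverse of $\chi$ to the curves
$s\mapsto\phi_{\kappa\tau}(\chi(B)(s))$. In both cases add a multiple of the
identity to $B_\tau$, so that $\Tr(B_\tau-B)/N$ becomes an independent
Brownian motion with the required variance and drift.

Conversely, let an additive process have the semigroup $T_\tau$. We extend
functions on $C$ symmetrically to $\RR^N$. Let $\psi$ be a symmetric
polynomial of degree $n$, and take $A=\diag(a)$ and $B=\diag(\mu)$ with
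$a,\mu\in\RR^N$. Then
\begin{equation}
T_\tau\psi(\mu+sa)=\big\langle\psi\big(\spec(B_\tau+sA)\big)\big\rangle .
\label{line}
\end{equation}
The right side is a polynomial in $s$ of degree at most $n$, and its
coefficient of $s^n$ is the leading part of $\psi$ evaluated at $a$. A
function that is a polynomial of degree at most $n$ on every line is itself
such a polynomial. Hence $T_\tau\psi$ is a polynomial with the same leading
part as $\psi$. It is continuous in $\tau$, by our assumptions on paths and
moments. So $T_\tau=e^{\tau L}$ on symmetric polynomials, for an operator $L$
that lowers the degree.

By the Markov property, $\psi(\lambda(\tau))-\int_0^\tau L\psi\,dt$ is a
continuous martingale. It\^o's formula for the semimartingale
$p(\lambda(\tau))$ then shows that
\begin{equation}
L=\sum_{k,l}\Gamma_{kl}\frac{\partial^2}{\partial p_k\partial p_l}
+\sum_k(Lp_k)\frac{\partial}{\partial p_k},\qquad
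2\Gamma_{kl}=L(p_kp_l)-p_kLp_l-p_lLp_k ,
\label{second}
\end{equation}
with $\Gamma$ positive semidefinite on $K$. We use Eq.~(\ref{second}) to
define $L$ on smooth functions of $p$, and write $\Gamma(\varphi,\xi)$ for the
pairing of the gradients of $\varphi$ and $\xi$ by $\Gamma$. If $\varphi$ has
polynomial growth and is smooth near $p^0\in K$, then
\begin{equation}
T_\tau\varphi(p^0)=\varphi(p^0)+\tau L\varphi(p^0)+o(\tau).
\label{short}
\end{equation}
To see this, put $h=p-p^0$. For $m\ge2$, both $|h|^{2m}$ and $L|h|^{2m}$
vanish at $p^0$, so $\langle|h|^{2m}\rangle=O(\tau^2)$ and
$\langle|h|^3\rangle=O(\tau^{3/2})$. These bound the remainder of the
quadratic Taylor expansion of $\varphi$. In particular $L\varphi\ge0$ at any
local minimum on $K$ of a smooth $\varphi$.

Where the levels are distinct, write
$L=\sum_{ij}\sigma_{ij}\partial_i\partial_j+\sum_if_i\partial_i$ in the
variables $\lambda$. The matrix $\sigma=J^{-1}\Gamma(J^{-1})^T$ is positive
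semidefinite and rational, with poles only on the planes
$\lambda_i=\lambda_j$. It has degree at most one, because $(J^{-1})_{ik}$ has
degree $1-k$ and $\Gamma_{kl}$ has degree at most $k+l-1$. Consider a point at
which $\lambda_1=\lambda_2$ and there is no other coincidence. Near its image,
$y=(\lambda_1-\lambda_2)^2$, $\lambda_1+\lambda_2$, $\lambda_3,\dots,\lambda_N$
are analytic coordinates in the space of $p$, and $K$ is given by $y\ge0$. If
$\xi$ is smooth and vanishes at the point, $y(1+t\xi)$ has a local minimum
there for every real $t$. Hence $Ly+2t\,\Gamma(y,\xi)\ge0$ for all $t$, that
is,
\begin{equation}
Ly\ge0\quad\hbox{and}\quad\Gamma(y,\cdot)=0\qquad\hbox{on }y=0 .
\label{wall}
\end{equation}
So $\Gamma(y,\cdot)$ is divisible by $y$. When $y$ is replaced by
$\lambda_1-\lambda_2$ as a coordinate, the only entries of $\sigma$ that could
be singular are $\Gamma(y,y)/4y$ and those of the form
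$\Gamma(y,\xi)/2(\lambda_1-\lambda_2)$, and these are bounded. By symmetry
$\sigma$ has no poles at all. Being a polynomial of degree at most one that is
positive semidefinite on $\RR^N$, it is constant. Permutation symmetry gives
$\sigma_{ij}=\alpha\delta_{ij}+\gamma$, with $\alpha\ge0$ and
$\alpha+N\gamma\ge0$.

It follows that $(Jf)_k$ is a polynomial of degree at most $k-1$. Inverting
$J$ by Lagrange interpolation, we obtain
$f_1=g/\prod_{j>1}(\lambda_1-\lambda_j)$, with $g$ a polynomial of degree at
most $N-1$. The residue of $f_1$ on the plane $\lambda_1=\lambda_2$ is the
function $\kappa=g/\prod_{j>2}(\lambda_1-\lambda_j)$, and by symmetry that of
$f_2$ is $-\kappa$. On this plane $Ly=4(\alpha+\kappa)$, so $\kappa$ is
bounded below by Eq.~(\ref{wall}). A simple pole would make it unbounded in
both directions. Thus $\kappa$ is a polynomial of degree at most one that is
bounded below, hence a constant. Then
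$f_i-\kappa\sum_{j\ne i}1/(\lambda_i-\lambda_j)$ has no poles and degree at
most zero, so it is a constant $c$, the same for all $i$.

It remains to show that $\kappa\ge0$. The largest eigenvalue is a convex
function of a matrix, so Eq.~(\ref{line}), with $\lambda_1$ in place of
$\psi$, shows that $T_\tau\lambda_1$ is convex on $C$. Since $\lambda_1$ is
linear on $C$, Eq.~(\ref{short}) shows that
$L\lambda_1=c+\kappa\sum_{j>1}1/(\lambda_1-\lambda_j)$ is convex in the
interior of $C$. This forces $\kappa\ge0$, and proves Theorem 3.\eop

We now return to the Calogero model. Following Ref.~\cite{NS}, let
\begin{equation}
H(x)=H_0\cos(\Omega x)+V\sin(\Omega x)/\Omega ,
\label{trig}
\end{equation}
where $V$ is given by Theorem 1. If $\lambda$ is a Dyson process, then
$e^{-\Omega^2\tau}\lambda\big((e^{2\Omega^2\tau}-1)/2\Omega^2\big)$ is the
same gas with an additional confining force $-\Omega^2\lambda_i$. Applying
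Theorem 1 at the strength $\tan(\Omega x)/\Omega$, we see that for
$|\Omega x|<\pi/2$ the spectrum of $H(x)$ has the law of the confined gas at
the time
\begin{equation}
\tau=-\Omega^{-2}\ln\cos(\Omega x).
\end{equation}
The matrix $H_0$ may also be random. The laws of $V$ for which $\spec V$ is
the Gaussian $\beta$ ensemble form a compact set, and the conclusion of
Theorem 1 is a closed condition on $H_0$ and this law jointly, so the law can
be selected as a Borel function of $H_0$. Let $\spec H_0$ have density
proportional to $\psi_0^2$, where
$\psi_0=\prod_{i<j}|\lambda_i-\lambda_j|^{\beta/2}e^{-\Omega^2|\lambda|^2/4}$.
The confined gas is then stationary. It is the imaginary time evolution, in
the ground state $\psi_0$, of the Calogero Hamiltonian
\begin{equation}
H_C=-\sum_i\partial_i^2+\sum_{i<j}\frac{\beta(\beta/2-1)}{(\lambda_i-\lambda_j)^2}
+\frac{\Omega^4}4\sum_i\lambda_i^2 .
\end{equation}
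For every $N$ and every $\beta\ge0$, therefore, all joint correlations of the
levels of $H(0)$ and $H(x)$ equal the corresponding two time ground state
correlations of $H_C$.

Two further consequences may be noted. First, the spectrum of the matrix
(\ref{trig}) now has density proportional to $\psi_0^2$ for every real $x$, by
continuity and the relation $H(x+\pi/\Omega)=-H(x)$. Shifting $x$ by an
independent uniform phase makes the ensemble stationary. The integrable
equations of level motion for {\it real} matrices thus have an invariant
probability measure with the level statistics of the $\beta$ ensemble, for
each $\beta\ge0$. Time reversal symmetry and stationarity alone do not select
$\beta=1$.

Second, inequalities for lines of symmetric matrices carry over to all
$\beta$. For example, let $T_\tau$ be the Dyson semigroup and $\varphi$ a
symmetric convex function on $\RR^N$. Then $T_{x^2/2}\varphi(\lambda)$ is
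jointly convex in $(\lambda,x)$. Indeed, $\varphi(\spec H)$ is convex in
$H$~\cite{Davis}. On lines of constant $x$ the assertion follows from
Eq.~(\ref{line}). Any other line has the form $\lambda=a+x\mu$, and on it the
function equals $\langle\varphi(\spec(A+xB_{1/2}))\rangle$ by scaling, with
$A=\diag(a)$ and $B=\diag(\mu)$.

It is worth stating what cannot be improved. Unless $\beta=1$, the law of the
real matrix $V$ {\it must} depend on $H_0$. If $H_0$ has distinct eigenvalues,
the limit $x\to0$ in Theorem 1 shows that the diagonal elements of $V$ in the
eigenbasis of $H_0$ are independent standard Gaussians. If one law served for
all $H_0$, this would hold in every orthonormal basis. Rotating two basis
vectors by $\pi/4$ would then give $\langle V_{ij}^2\rangle=1/2$ for $i\ne j$.
But the growth of $\langle p_2\rangle$ requires
$\langle\Tr V^2\rangle=N+\beta N(N-1)/2$.

Nor can one in general add a second perturbation. The case $N=2$ illustrates
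both the theorem and this obstruction. With $A=\diag(1,-1)$, one may take in
Theorem 2
\begin{equation}
B_\tau=\begin{pmatrix}m+u&v\\ v&m-u\end{pmatrix},
\end{equation}
where $m$ and $u$ are Brownian motions, $|v|$ is a Bessel process of dimension
$\beta$, and the three are independent. Half the gap of $B_\tau+sA$ is
$\sqrt{(s+u)^2+v^2}$, a Bessel process of dimension $\beta+1$ for every $s$.
Now suppose that $H_0=\diag(1,-1)$ and that, for random real symmetric
$V_1,V_2$ and all $x_1,x_2$, the spectrum of $H_0+x_1V_1+x_2V_2$ has the Dyson
law at time $(x_1^2+x_2^2)/2$. Let $n$ be an independent uniform point of the
unit sphere in $\RR^3$. Given $n$, half the gap of $n_0H_0+n_1V_1+n_2V_2$ has
the law of a Bessel process of dimension $\beta+1$, started at $|n_0|$, at
time $(1-n_0^2)/2$. The starting point and the time are never both small, so
the gap is less than $\epsilon$ with probability $O(\epsilon^{\beta+1})$,
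uniformly in $n$. On the other hand, the traceless parts of the three matrices
are linearly dependent, so the gap vanishes somewhere on the sphere. Being
Lipschitz in $n$, it is less than $\epsilon$ with probability at least a
positive constant times $\epsilon^2$. This is impossible for $\beta>1$.

To summarize, we have shown that for every $\beta\ge0$ the evolution of
Dyson's gas from any initial spectrum is reproduced, at each time, by a single
quenched real symmetric perturbation adapted to that spectrum. We have also
shown that Dyson's gases are essentially the only continuous Markov
evolutions, with locally bounded moments, that are compatible with matrix
addition along every line. Our identification of two time correlations
requires one of the two values of $x$ to be zero. For the Gaussian
perturbations of Ref.~\cite{NS}, it holds in equilibrium between any two
values. We have not proved this for other $\beta$, and we do not know whether
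$V$ can be chosen so that it holds.

\begin{thebibliography}{99}
\bibitem{SLA} B.~D. Simons and B.~L. Altshuler, Phys. Rev. Lett. {\bf 70},
4063 (1993); B.~D. Simons, P.~A. Lee and B.~L. Altshuler, Phys. Rev. Lett.
{\bf 70}, 4122 (1993).
\bibitem{CS} F. Calogero, J. Math. Phys. {\bf 12}, 419 (1971); B. Sutherland,
J. Math. Phys. {\bf 12}, 246 (1971).
\bibitem{Been} C.~W.~J. Beenakker, Phys. Rev. Lett. {\bf 70}, 4126 (1993).
\bibitem{Dyson} F.~J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
\bibitem{NS} O. Narayan and B.~S. Shastry, {\it Dyson's Brownian motion and
universal dynamics of quantum systems}, Phys. Rev. Lett. {\bf 71}, 2106
(1993).
\bibitem{PY} P. Pechukas, Phys. Rev. Lett. {\bf 51}, 943 (1983); T. Yukawa,
Phys. Rev. Lett. {\bf 54}, 1883 (1985).
\bibitem{Ha} Z.~N.~C. Ha, Phys. Rev. Lett. {\bf 73}, 1574 (1994); F. Lesage,
V. Pasquier and D. Serban, Nucl. Phys. B {\bf 435}, 585 (1995).
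\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. {\bf 43}, 5830 (2002).
\bibitem{BV} A. Bloemendal and B. Vir\'ag, Probab. Theory Relat. Fields
{\bf 156}, 795 (2013). For a general source of fixed strength see
P.~J. Forrester, J. Phys. A {\bf 46}, 345204 (2013).
\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, Phys. Rev. Lett.
{\bf 109}, 094102 (2012); R. Allez and A. Guionnet, Electron. J. Probab.
{\bf 18}, no.~62 (2013).
\bibitem{HP} D. Holcomb and E. Paquette, arXiv:1707.02700. For recent work on
tridiagonal processes see G. Akemann, S.~N. Majumdar and P. P\"a{\ss}ler,
arXiv:2605.26945.
\bibitem{HIM} C.-P. Huang, D. Inauen and G. Menon, arXiv:2210.11347.
\bibitem{Ghost} A. Edelman, Markov Process. Relat. Fields {\bf 16}, 783
(2010).
\bibitem{GM} V. Gorin and A.~W. Marcus, Int. Math. Res. Not. {\bf 2020}, 883;
L. Petrov and J. Xu, arXiv:2607.27810.
\bibitem{CL} E. C\'epa and D. L\'epingle, Probab. Theory Relat. Fields
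{\bf 107}, 429 (1997).
\bibitem{sym} See, e.g., C.~H. Joyner and U. Smilansky, arXiv:1503.06417.
Lemma 2 is the classical fact that the backward heat flow preserves the
reality of the roots of a polynomial.
\bibitem{HV} J.~W. Helton and V. Vinnikov, Commun. Pure Appl. Math. {\bf 60},
654 (2007). The form used here is that of A.~S. Lewis, P.~A. Parrilo and
M.~V. Ramana, Proc. Amer. Math. Soc. {\bf 133}, 2495 (2005).
\bibitem{RR} M. Rosenblum and J. Rovnyak, {\it Hardy Classes and Operator
Theory} (Oxford University Press, New York, 1985), Chap.~6.
\bibitem{GKVW} A. Grinshpan, D.~S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and
H.~J. Woerdeman, {\it Stable and real-zero polynomials in two variables},
arXiv:1306.6655, Sec.~4.
\bibitem{Kato} T. Kato, {\it Perturbation Theory for Linear Operators}, 2nd
ed. (Springer, Berlin, 1976), Chap.~II, Theorem 6.1. The surjectivity proved
in Lemma 3 is a real counterpart of the classical independence of the adjoint
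conditions of a plane curve.
\bibitem{FL} D. Filipovi\'c and M. Larsson, Finance Stoch. {\bf 20}, 931
(2016).
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, {\it Markov Processes:
Characterization and Convergence} (Wiley, New York, 1986), Chap.~4,
Theorem 5.4.
\bibitem{Davis} C. Davis, Arch. Math. {\bf 8}, 276 (1957).
\end{thebibliography}
\end{document}
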